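\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,tcolorbox,hyperref}

\numberwithin{equation}{section}
\newtheorem*{thm*}{Theorem}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title[Dimension-Free Stability of Normal Pairs]{Dimension-Free Stability of Normal Pairs under Uniformly Random Judgments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}

\begin{abstract}
A panel of $n$ judges can decide a compound proposition by aggregating its $m$ premises first, or by aggregating the judges' own conclusions. Zhang's theorem on \emph{normal pairs} says that, outside of degenerate cases, the two methods agree on every profile only for OR, AND, and XOR. We ask what happens if they agree with probability $1-\varepsilon$ on uniformly random profiles. We show that the verdict is then within $O(\sqrt{\varepsilon/\log(2/\varepsilon)})$ of a function of one judge, a function of one premise, or a possibly negated XOR or conjunction of literals over a rectangle of judges and premises. The constant is absolute: it depends on neither $n$, nor $m$, nor the proposition. The rate is optimal, and each premise may have its own aggregation function.
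\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In the judgment aggregation framework of List and Pettit \cite{LP}, the ``doctrinal paradox'' is a failure of two operations to commute. Write the opinions of $n$ judges on $m$ premises as a matrix. We may evaluate a compound proposition $g$ for each judge and aggregate the answers by a function $f$, or we may aggregate each premise by $f$ and then evaluate $g$. Zhang \cite{Zhang} calls $(g,f)$ a \emph{normal pair} if the results always agree and every argument of both functions matters. The main theorem of \cite{Zhang} is that, for $m,n>1$, the two functions are both AND, both OR, or both XOR up to negation. This exact problem is well understood. Dokow and Holzman \cite{DH} had solved it with a different aggregation function for each proposition, and Chase and Filmus \cite{CF} later allowed a different function for each judge as well.

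Would the panel have more options if it tolerated an occasional paradox? Following Kalai's work on Arrow's Theorem \cite{Kalai}, Nehama \cite{Nehama} studied this question for AND and XOR; his bound for AND deteriorates with $n$. Filmus, Lifshitz, Minzer, and Mossel \cite{FLMM} removed the dependence on $n$. Chase, Filmus, Minzer, Mossel, and Saurabh \cite{CFMMS} treated every fixed $g$, and Alekseev and Filmus \cite{AF} treated every fixed Boolean agenda. In these general theorems the tolerated probability of paradox depends on the proposition. They leave open the possibility that new, almost consistent rules appear when the numbers of judges and premises grow \textbf{together}. We show that, under the uniform distribution, no new verdicts appear.

\begin{thm*}[Theorem~\ref{thm:main}, paraphrased]
Let $M$ be a uniformly random $n\times m$ matrix of truth values. Obtain $F$ by applying one Boolean function $g$ to every row and combining the answers arbitrarily. Obtain $G$ by applying Boolean functions $f_1,\dots,f_m$ to the columns and combining the answers arbitrarily. If the Boolean verdicts $F$ and $G$ differ with probability $\varepsilon$, then, outside an event of probability $C\sqrt{\varepsilon/\log(2/\varepsilon)}$, the verdict $F$ equals one of the following:
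\begin{itemize}
\item a function of a single row, or of a single column;
\item an XOR or a conjunction of literals over a rectangle of entries, or its negation.
\end{itemize}
Here $C$ is an absolute constant.
\end{thm*}

The rate cannot be improved, even in Zhang's setting of just two functions $f$ and $g$. It drops to $O(\varepsilon)$ when the correlation of $g$ with every single premise is bounded away from $\pm1$. Two examples illustrate the theorem, both for uniformly random judgments.
\begin{itemize}
\item Suppose $n\ge2$ voters each support a party if they agree with it on most of $m\ge3$ issues, with $m$ odd. Choose the winning party by any anonymous rule that gives both parties an equal chance, and decide the issues by any rules at all, one issue at a time. Then the winning party loses on most issues with probability at least an absolute constant. So no such choice of rules, and no choice of $m$ and $n$, makes Ostrogorski's paradox rare.
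\item Suppose $f$ and $g$ both return their first argument, but reverse it when $k$ further arguments are all true. The paradox has probability $O(k4^{-k})$, although the verdict is at distance at least $2^{-k-1}$ from everything on our list (for $k\ge4$). This example accounts for both the square root and the logarithm.
\end{itemize}

Our starting point is Zhang's comparison of the Fourier coefficients of the two verdicts, in the centered form used in the ``duality lemma'' of \cite{CF}. From the exact classifications in \cite{CFMMS,CF} we also take the plan of showing that $g$ is a constant plus a product, and only then using that $g$ is Boolean. The use of the Friedgut--Kalai--Naor theorem in social choice is due to Kalai \cite{Kalai}. Our contribution is a way to do all this without adding up errors over rows or columns. We read the squared Fourier coefficients as the law of a random set of entries. One verdict says that the occupied rows of this set are independent and identically distributed, and the other says that its occupied columns are independent. We then play these two descriptions against each other.

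Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:setup} introduces the random set and three tools for studying it. Section~\ref{sec:main} proves the main theorem and its sharpness. Section~\ref{sec:list} draws consequences for judgment aggregation, recovers Zhang's theorem, and compares our results with the literature. Section~\ref{sec:conclusion} lists some open problems.

\section{Preliminaries and Definitions}
\label{sec:prelim}

\subsection{The Judgment Aggregation Framework}

We write $1$ for true and $-1$ for false, and call a function \emph{Boolean} if its values are $\pm1$. A \emph{profile} is a matrix $M\in\{\pm1\}^{n\times m}$. Its row $M_i$ holds the opinions of judge $i$, and its column $M^j$ holds the opinions on premise $j$. (This is the transpose of the convention in \cite{Zhang}.) Unless we say otherwise, points of a cube, including profiles, are uniformly distributed.

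Given Boolean functions $g,g_0$ of $m$ variables and $f_0,\dots,f_m$ of $n$ variables, we define the two \emph{verdicts} and the \emph{probability of paradox} by
\begin{equation}
\label{eq:verdicts}
\begin{gathered}
F(M)=f_0(g(M_1),\dots,g(M_n)),\qquad G(M)=g_0(f_1(M^1),\dots,f_m(M^m)),\\
\varepsilon=\Pr[F\ne G].
\end{gathered}
\end{equation}
The case $g_0=g$ describes an arbitrary propositionally independent rule, not necessarily consistent, on the agenda made of $g$ and its symbols. Normal pairs have in addition $f_0=\dots=f_m$ and $\varepsilon=0$.

For nonempty $H$, the \emph{parity} on $H$ is $\chi_H(x)=\prod_{j\in H}x_j$. The \emph{conjunction} on $H$ with signs $(s_j)$ is true exactly when $x_j=s_j$ for all $j\in H$. We call these functions \emph{special}, with \emph{support} $H$. Up to negation they include XOR, AND, and OR. A Boolean function of $M$ is \emph{basic} if one of the following holds:
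\begin{itemize}
\item it depends only on one row, or only on one column (constants are allowed);
\item it is \emph{rectangular}: for some $I\subset[n]$ and $H\subset[m]$ with $|I|,|H|\ge2$, it or its negation is either the parity on $I\times H$, or the conjunction ``$M_{ij}=s_j$ for all $(i,j)\in I\times H$.''
\end{itemize}
Every basic function occurs as $F=G$ for a suitable choice of functions in \eqref{eq:verdicts}.

\subsection{Fourier Analysis on the Hamming Cube}

See \cite{OD} for background. We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ for an absolute constant $C$. We call a quantity \emph{small} if it is below a suitable positive absolute constant. The point $x$ with coordinate $j$ flipped is $x^{\oplus j}$.

The \emph{weight} of a real function $h$ on a family $\mathcal Z$ of sets is $\sum_{Z\in\mathcal Z}\hat h(Z)^2$. By Parseval's identity,
\begin{equation}
\label{eq:transfer}
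\sum_{Z\in\mathcal Z}\hat h(Z)^2\le 2\sum_{Z\in\mathcal Z}\hat k(Z)^2+2\|h-k\|^2.
\end{equation}
If $h$ is Boolean and $k$ is real, then $\Pr[h\ne\sgn k]\le\|h-k\|^2$. We call this step \emph{rounding}. Each of the two level sets of a Boolean $h$ has measure at least $\Var h/4$.

We use two standard results. The \emph{FKN theorem} \cite{FKN} says that for every Boolean $h$ there is $k\in\{\pm1,\pm x_1,\pm x_2,\dots\}$ with $\Pr[h\ne k]\lesssim\sum_{|Z|\ge2}\hat h(Z)^2$. \emph{Hypercontractivity} \cite[Chapter 9]{OD} gives, for $r$ with values in $\{0,\pm1\}$ and any integer $\ell\ge0$,
\begin{equation}
\label{eq:hyper}
\sum_{|Z|\le \ell}\hat r(Z)^2\le 3^\ell\|r\|_{4/3}^2=3^\ell\Pr[r\ne0]^{3/2}.
\end{equation}

For nonconstant $h$, put $\bar h=(h-\E h)/\sqrt{\Var h}$. The \emph{spectral sample} $X_h$ is the random nonempty set whose probabilities are the squared Fourier coefficients of $\bar h$. For Boolean $h$ we have
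\[
\Pr[j\in X_h]=\Pr[h(x)\ne h(x^{\oplus j})]/\Var h.
\]
The spectral sample of $\chi_H$ is $H$. That of a conjunction on $H$ is a uniformly random nonempty subset of $H$.

Our functions may be very biased, so we compare them by correlation. For nonconstant Boolean $h$ and $k$, define
\[
\delta(h,k)=1-\langle\bar h,\bar k\rangle^2,\qquad
\Delta(h)=\min_j\delta(h,x_j),\qquad
d(h)=\min_{k\text{ special}}\delta(h,k).
\]
Thus $d(h)\le\Delta(h)$, and $\delta(h,k)=0$ exactly when $h=\pm k$. Also $\delta(h,\chi_H)=\Pr[X_h\ne H]$, and $\|\bar h\mp\bar k\|^2\le2\delta(h,k)$ for one choice of sign.

\begin{lem}
\label{lem:distance}
Let $h,k$ be nonconstant Boolean functions, and let $\rho=\min_\pm\Pr[h\ne\pm k]$.
\begin{enumerate}
\item[(a)] $\delta(h,k)\Var k\le4\rho$. If $\delta(h,k)<1/2$, then also $2\rho\le\delta(h,k)\Var k$.
\item[(b)] $\Delta(h)\lesssim\Pr[|X_h|\ge2]$.
\end{enumerate}
\end{lem}
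\begin{proof}
We have $\delta(h,k)\Var k=\min_{a,b}\|k-a-bh\|^2=\E\Var(k\mid h)$. The middle expression is at most $4\rho$. Since $4t(1-t)\ge2t$ for $t\le1/2$, the last expression is at least $2\Pr[k\ne\phi(h)]$ for the best Boolean predictor $\phi$. A constant $\phi$ would make this at least $\Var k/2$. This proves (a).

For (b), apply FKN to $h$. If the approximating function is constant, then $\Var h\lesssim\sum_{|Z|\ge2}\hat h(Z)^2$, so $\Pr[|X_h|\ge2]\gtrsim1$. If it is $\pm x_j$, use the first inequality in (a).
\end{proof}

\subsection{The Main Question}

Let $D$ be the least value of $\Pr[F\ne B]$ over all Boolean functions $B$ of a single row. It measures how far the verdict is from being dictated by one judge. Since $\E[F\mid M_i]$ is a function of $g(M_i)$, the minimum is attained by a constant or by some $\pm g(M_i)$. We put $\omega(\varepsilon)=\sqrt{\varepsilon/\log(2/\varepsilon)}$ and $\omega(0)=0$, and note that $\varepsilon\lesssim\omega(\varepsilon)$.

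\begin{tcolorbox}
In terms of $\varepsilon$ alone, how far can $F$ be from every basic function?
\end{tcolorbox}

\section{Setting up the Main Problem}
\label{sec:setup}

If $g$ is constant, so is $F$. A constant $f_j$ can be replaced by a nonconstant function that $g_0$ ignores. We therefore assume that $g,f_1,\dots,f_m$ are nonconstant Boolean functions. Until Proposition~\ref{prop:dictator}, we allow the outer functions $f_0$ and $g_0$ to be \textbf{real-valued}. Put
\[
e=\|F-G\|^2,\qquad v=\Var F,\qquad X=X_g,\qquad Y_j=X_{f_j}.
\]
In the Boolean case $e=4\varepsilon$. There are orthonormal expansions
\[
F=\sum_{S\subset[n]}a_S\prod_{i\in S}\bar g(M_i),\qquad
G=\sum_{T\subset[m]}b_T\prod_{j\in T}\bar f_j(M^j).
\]
A set $U\subset[n]\times[m]$ has rows $U_i\subset[m]$ and columns $U^j\subset[n]$. Let $S=S(U)$ and $T=T(U)$ index its nonempty rows and columns, which we call \emph{occupied}. If $\gamma$ and $\varphi_j$ are the Fourier transforms of $\bar g$ and $\bar f_j$, then
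\begin{equation}
\label{eq:coefficients}
\hat F(U)=a_S\prod_{i\in S}\gamma(U_i),\qquad \hat G(U)=b_T\prod_{j\in T}\varphi_j(U^j).
\end{equation}
Define measures on the \emph{nonempty} sets $U$ by $P(U)=\hat F(U)^2$ and $Q(U)=\hat G(U)^2$. We do not normalize them, so $P$ has total mass $v$. We will use the following facts constantly.
\begin{itemize}
\item Under $P$, given $S$, the occupied rows are independent copies of $X$. In particular, permuting the occupied rows preserves $P$, $S$, and $T$.
\item Under $Q$, given $T$, the occupied columns are independent, and $U^j$ has the law of $Y_j$.
\item By \eqref{eq:transfer}, every event $\mathcal U$ has $P(\mathcal U)\le2Q(\mathcal U)+2e$ and $Q(\mathcal U)\le2P(\mathcal U)+2e$.
\end{itemize}
Two quantities measure the involvement of more than one judge:
\[
\alpha=P(|S|\ge2),\qquad \mu=\min_iP(S\ne\{i\})=\min_i\|F-\E[F\mid M_i]\|^2.
\]
For Boolean $F$, rounding gives $D\le\mu\le4D$.

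Our first tool says that if two disjoint groups of columns usually point to the same row, then that row can be predicted without reading either group.

\begin{lem}
\label{lem:predict}
Let $L_0,L_1,L_2\subset[m]$ be disjoint. For $k=1,2$, let $i_k(U)\in[n]\cup\{\infty\}$ be determined by the columns of $U$ in $L_0\cup L_k$. Then there is a row $\pi$, determined by $T$ and the columns in $L_0$, such that
\[
P(i_1,i_2<\infty,\ i_1\ne\pi)\le4P(i_1,i_2<\infty,\ i_1\ne i_2)+6e.
\]
\end{lem}
\begin{proof}
Under $Q$, condition on $T$, on the columns in $L_0$, and on $i_1,i_2<\infty$. Then $i_1$ and $i_2$ are independent. If $\pi$ is the most likely value of $i_1$, the event $i_1=i_2$ is therefore no more likely than the event $i_1=\pi$. Hence $Q(i_1,i_2<\infty,\ i_1\ne\pi)\le Q(i_1,i_2<\infty,\ i_1\ne i_2)$. Now pass from $Q$ to $P$ on both sides.
\end{proof}

\begin{cor}
\label{cor:one-row}
We have $\mu\Pr[|X|\ge2]\lesssim\alpha+e$.
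\end{cor}
\begin{proof}
By averaging over random partitions, we find $[m]=L_1\sqcup L_2$ such that $X$ meets both parts with probability $\tau\ge\frac12\Pr[|X|\ge2]$. Take $L_0=\emptyset$, and let $i_k$ be the first row meeting $L_k$ (or $\infty$ if there is none). The right side of Lemma~\ref{lem:predict} is at most $4\alpha+6e$. The sets with $|S|=1$ contribute to the left side
\[
\sum_{Z\text{ meets both parts}}\gamma(Z)^2\sum_{i\ne\pi(Z)}a_{\{i\}}^2\ge\tau(\mu-\alpha).\qedhere
\]
\end{proof}

The second tool turns a weak bound on $\mu$ into a linear one.

\begin{lem}
\label{lem:bootstrap}
Suppose $\Pr[j_1,j_2\in X]\ge1/5$ for some $j_1\ne j_2$. If $\mu+e\le v/1600$, then $\mu\le21e$.
\end{lem}
\begin{proof}
Assume $v>0$, and let row $i$ attain $\mu$. Put $b=Q(j_1,j_2\in T)$, so that $b\ge v/10-e\ge v/20$. With $\kappa_k=\Pr[Y_{j_k}\ne\{i\}]$, we have $b\kappa_k\le Q(S\ne\{i\})\le2\mu+2e$. Consider the event that each of the columns $j_1,j_2$ contains a row other than $i$. Its $P$-measure is at least $\mu/5$. Its $Q$-measure is $b\kappa_1\kappa_2\le80(\mu+e)^2/v\le(\mu+e)/20$. Therefore $\mu/5\le(\mu+e)/10+2e$.
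\end{proof}

The third tool produces product structure. For $J\subset[m]$, define
\[
\theta(J)=\inf\Big\|\bar g-c-w\prod_{j\in J}u_j(x_j)\Big\|^2.
\]
The infimum is over constants $c$, real functions $u_j$ of one variable, and real functions $w$ of the variables outside $J$. Note that $\theta(J)$ increases with $J$. Let $J_s$ be the union of $s-1$ independent copies of $X$, and put $\theta_s=\E\,\theta(J_s)$.

\begin{lem}
\label{lem:factor}
We have $\sum_{S\ne\emptyset}a_S^2\theta_{|S|}\le e$.
\end{lem}
\begin{proof}
Fix $S$, let $i=\min S$, and fix nonempty contents for the other rows of $S$. They form a set $U^-$; let $J=T(U^-)$. Consider $U=U^-\cup(\{i\}\times Z)$ as $Z$ varies. For $Z\ne\emptyset$, \eqref{eq:coefficients} gives $\hat F(U)=\lambda\gamma(Z)$, where $\lambda=a_S\prod_{i'\in S\setminus\{i\}}\gamma(U_{i'})$. It also gives
\[
\hat G(U)=\Big(b_{J\cup Z}\prod_{j\in Z\setminus J}\varphi_j(\{i\})\Big)\prod_{j\in J}\varphi_j(U^j).
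\]
The bracket depends only on $Z\setminus J$, and the factor indexed by $j\in J$ depends only on whether $j\in Z$. So this is the Fourier transform of a function $w\prod_{j\in J}u_j$, and
\[
\sum_{Z\ne\emptyset}(\hat F(U)-\hat G(U))^2\ge\lambda^2\theta(J).
\]
Sum over $S$ and $U^-$. Every nonempty $U$ appears exactly once.
\end{proof}

\section{The Main Theorem}
\label{sec:main}

We treat in turn the propositions that are far from special, those that are nearly special, and those that are exactly special.

\subsection{Propositions Far from Special}

In this subsection we write $\sigma^2=\Var g$ and $p_j=\Pr[j\in X]$. We call the coordinates in $H=\{j:p_j\ge1/4\}$ \emph{heavy}, and those in $L=[m]\setminus H$ \emph{light}. The next three lemmas concern $g$ alone.

\begin{lem}
\label{lem:corners}
If $j$ is light, then $p_j\lesssim\theta(\{j\})$. If $j$ is heavy and $\theta>\theta(\{j\})$ is small, then $j$ has one of two types:
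\begin{itemize}
\item \emph{XOR type}: $\Pr[g(x)=g(x^{\oplus j})]\lesssim\theta\sigma^2$, and $p_j\ge1-O(\theta)$;
\item \emph{AND type}: $\Pr[g\ne a,\ x_j=-s_j]\lesssim\theta\sigma^2$ for some signs $a,s_j$.
\end{itemize}
\end{lem}
\begin{proof}
We may assume in both claims that $\theta>\theta(\{j\})$ is small. Let $g_\pm$ be the restrictions of $g$ to $x_j=\pm1$. The random corner $(g_+,g_-)$ of the square $\{\pm1\}^2$ has mean squared distance at most $2\theta\sigma^2$ from some line. No line passes within $1/2$ of three corners. So $(g_+,g_-)$ is one of two fixed corners, except with probability $8\theta\sigma^2$.

If these corners are $\pm(1,1)$, then $p_j\le8\theta$. If they are $\pm(1,-1)$, we get the XOR type. If they are adjacent, we get the AND type; then $A=\{g\ne a\}$ satisfies
\[
p_j\sigma^2\ge2\big(\Pr[A,\ x_j=s_j]-\Pr[A,\ x_j=-s_j]\big)\ge\sigma^2/2-O(\theta\sigma^2).
\]
Thus $j$ is light in the first case and heavy in the other two.
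\end{proof}

\begin{lem}
\label{lem:light}
For every $J\subset[m]$, we have $\Pr[X\cap J\cap L\ne\emptyset]\lesssim\theta(J)$.
\end{lem}
\begin{proof}
Let $K=J\cap L$, and let $\theta>\theta(K)$, which we may assume is small. Choose $h=w\prod_{j\in K}u_j$ with $\|\bar g-c-h\|^2\le\theta$ and $\|u_j\|=1$. Put $t_j=\Var u_j$. For $K'\subset K$, the weight of $h$ on the sets meeting $K'$ is
\[
W(K')=\|h\|^2\Big(1-\prod_{j\in K'}(1-t_j)\Big).
\]
By \eqref{eq:transfer}, it suffices to prove $W(K)\lesssim\theta$. Lemma~\ref{lem:corners} gives $W(\{j\})\lesssim\theta$ for $j\in K$. Since $\|h\|^2\ge\Var h\ge1/2$, also $t_j\lesssim\theta$.

Fix a small absolute constant $\kappa$. We may assume that all $t_j\le\kappa$. Take $K'=K$ if $\sum_Kt_j\le2\kappa$, and otherwise choose $K'\subset K$ with $\kappa\le\sum_{K'}t_j\le2\kappa$. In both cases $W(K)\le2W(K')/\kappa$, and we may assume $W(K')>0$. Let $\psi=\prod_{j\in K'}u_j$. The weight of $\bar\psi$ on singletons is at least $\prod_{K'}(1-t_j)\ge1-2\kappa$. Its weight on $\{j\}$ is at most $W(\{j\})/W(K')$. If some singleton has weight at least $1/4$, then $W(K')\lesssim\theta$ and we are done.

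Otherwise, we claim that $\langle\bar\psi,\bar k\rangle^2\le1-\kappa$ for every nonconstant Boolean function $k$ of the variables in $K'$. If not, then $\|\bar\psi\mp\bar k\|^2\le2\kappa$, so $\Pr[|X_k|\ge2]\le8\kappa$. Lemma~\ref{lem:distance}(b) gives $\Delta(k)\lesssim\kappa$. Then $\bar\psi$ has weight $1-O(\sqrt\kappa)$ on one singleton, a contradiction.

Write $h=w'\psi$, and fix the variables outside $K'$. The restriction of $\bar g$ takes at most two values. By the claim, its squared distance from $c+w'\psi$ is at least $\kappa(w')^2\Var\psi$. Averaging gives $\theta\ge\kappa W(K')$.
\end{proof}

\begin{lem}
\label{lem:heavy}
We have $d(g)\lesssim\theta_2+\Pr[X\not\subset H]$.
\end{lem}
\begin{proof}
Let $\theta>\theta_2+\Pr[X\not\subset H]$, which we may assume is small. Then $H\ne\emptyset$. If $|H|=1$, then $\Delta(g)\le\theta$, so assume $|H|\ge2$.

A heavy $j$ has $\theta(\{j\})\le4\theta_2$, so Lemma~\ref{lem:corners} assigns it a type, with error $O(\theta\sigma^2)$. All heavy coordinates have the same type. Indeed, a coordinate of AND type makes $g$ nearly constant on a half-cube, and flipping any other coordinate preserves that half-cube. In the AND case the sign $a$ is also common to all heavy coordinates, because any two of the half-cubes share measure $1/4$.

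Fix a nonempty $K\subset H$, put $\theta'=\theta+\theta(K)$, and assume for now that $\theta'$ is small. Choose $j_1\in K$ and let $K'=K\setminus\{j_1\}$. The derivative $\partial=\frac12(g|_{x_{j_1}=1}-g|_{x_{j_1}=-1})$ has values in $\{0,\pm1\}$, and $\sigma^2/4\le\|\partial\|^2\le\sigma^2$. Differentiating the approximation that defines $\theta(K)$ removes the constant, and gives
\begin{equation}
\label{eq:derivative}
\|\partial-h\|^2\le\theta'\sigma^2,\qquad h=w\prod_{j\in K'}u_j,\quad\|u_j\|=1.
\end{equation}
In particular $\sigma^2\lesssim\|h\|^2\lesssim\sigma^2$.

\emph{The XOR case.} We claim that $\Pr[X\not\supset K]\lesssim\theta'$. Here $|\partial|=1$ outside measure $O(\theta)$. So $\sigma^2\ge1/2$ and $\||h|-1\|^2\lesssim\theta'$, whence $(\E|h|)^2\ge(1-O(\theta'))\|h\|^2$. With $t_j=\Var u_j$, we have $(\E|u_j|)^2=\max(t_j,1-t_j)$. Since $\E|w|\le\|w\|$, it follows that
\[
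\prod_{j\in K'}\max(t_j,1-t_j)\ge1-O(\theta').
\]
The weight of $\partial$ on the sets avoiding $j\in K'$ is at most $1-p_j\lesssim\theta$, so \eqref{eq:derivative} forces $t_j\ge1/2$. Hence $h$, and therefore $\partial$, has weight $O(\theta')$ on the sets not containing $K'$. Together with $1-p_{j_1}\lesssim\theta$, this proves the claim.

The claim is trivial if $K$ is empty or $\theta'$ is not small. So we may average it over $K=X'\cap H$, where $X'$ is an independent copy of $X$. Each heavy coordinate lies in $X'$ with probability at least $1/4$, so
\[
\Pr[X\not\supset H]\le4\Pr[X\not\supset X'\cap H]\lesssim\theta.
\]
Thus $\delta(g,\chi_H)=\Pr[X\ne H]\lesssim\theta$.

\emph{The AND case.} Let $A=\{g\ne a\}$, and say that $x$ is \emph{wrong} at $j$ if $x_j=-s_j$. We claim that
\begin{equation}
\label{eq:wrong}
\Pr[x\in A,\ x\text{ is wrong somewhere in }K]\lesssim\theta'\sigma^2.
\end{equation}
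Let $\nu$ be the probability measure with density $h^2/\|h\|^2$. Under $\nu$, the coordinates in $K'$ are independent of each other and of the remaining ones. Let $r_j=\nu(\text{wrong at }j)$. If $\partial\ne0$ at a point, one of its two extensions lies in $A$. So the AND type of $j$ and \eqref{eq:derivative} give $r_j\lesssim\theta'$, and we may assume $r_j<1/10$.

Outside the set $\Omega=\{1/2\le|h|\le3/2\}$ we have $|h-\partial|\ge|h|/3$. Hence $\nu(\Omega^c)\lesssim\theta'$. Choose $K''\subset K'$ with
\[
\min\Big(\sum_{K'}r_j,\frac1{10}\Big)\le\sum_{K''}r_j\le\frac15,
\]
and condition $\nu$ on the coordinates outside $K''$. Each wrong coordinate divides $|h|$ by more than $3$. So either the point that is nowhere wrong in $K''$ lies outside $\Omega$, or all the other points do. Both alternatives carry conditional probability at least $\frac12\sum_{K''}r_j$. We conclude that $\sum_{K'}r_j\lesssim\theta'$.

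By \eqref{eq:derivative}, the points where $\partial\ne0$ that are wrong somewhere in $K'$ now have uniform measure $O(\theta'\sigma^2)$. For any other point $x$ counted in \eqref{eq:wrong}, one of $x$ and $x^{\oplus j_1}$ lies in $A$ and is wrong at $j_1$. Such points have measure $O(\theta\sigma^2)$. This proves \eqref{eq:wrong}.

The AND type gives $\Pr[A]\le3/4$, so $\Pr[A]\le\sigma^2$, and \eqref{eq:wrong} is again trivial if $K$ is empty or $\theta'$ is not small. Averaging over $K=X'\cap H$ yields $\Pr[A\setminus\Gamma]\lesssim\theta\sigma^2$, where $\Gamma$ is the subcube of points that are nowhere wrong in $H$. Let $t=\Pr[A\mid\Gamma]$. Then $t\Pr[\Gamma]\ge\sigma^2/8$, while
\[
4t(1-t)\Pr[\Gamma]\le\E\Var(g\mid x_H)=\sigma^2\Pr[X\not\subset H]\le\theta\sigma^2.
\]
It follows that $t\ge1-2\theta$, and then that $\Pr[\Gamma\setminus A]\lesssim\theta\sigma^2$. By Lemma~\ref{lem:distance}(a), the conjunction $g^*$ defining $\Gamma$ has $\delta(g,g^*)\lesssim\theta$.
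\end{proof}

We can now return to the two verdicts.

\begin{prop}
\label{prop:generic}
For every $c_0>0$ there is $C(c_0)$ such that $d(g)\ge c_0$ implies $\mu\le C(c_0)e$.
\end{prop}
\begin{proof}
In this proof, constants may depend on $c_0$. By Lemma~\ref{lem:distance}(b) and Corollary~\ref{cor:one-row}, it suffices to show $\alpha\lesssim e$. By Lemma~\ref{lem:heavy}, there is a constant $\lambda>0$ such that $\theta_2\ge\lambda$ or $\Pr[X\cap L\ne\emptyset]\ge\lambda$. In the first case Lemma~\ref{lem:factor} gives $\lambda\alpha\le e$. So assume the second.

Order $L$ by increasing $p_j$, breaking ties arbitrarily. When $T$ meets $L$, let $j^*$ be the first element of $T\cap L$. For each $j$, let $\pi(j)$ be a row with $\Pr[Y_j\ne\{\pi(j)\}]=\Delta(f_j)$. Consider the events
\[
\mathcal U=\{T\cap L\ne\emptyset,\ U^{j^*}\ne\{\pi(j^*)\}\},\qquad
\mathcal V=\{T\cap L\ne\emptyset,\ |U^{j^*}|\ge2\}.
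\]
Since $T$ determines $j^*$, Lemma~\ref{lem:distance}(b) gives $Q(\mathcal U)\lesssim Q(\mathcal V)$. After a random permutation of the occupied rows, column $j^*$ equals $\{\pi(j^*)\}$ with probability at most $1/|S|$. Therefore
\begin{equation}
\label{eq:tie}
\lambda\alpha/2\le P(\mathcal U)\lesssim P(\mathcal V)+e.
\end{equation}

We now bound $P(\mathcal V)$. Fix $0<\xi\le1$, and condition on $S$, with $|S|=s\ge2$. Let $L'=\{j\in L:p_j\le\xi/s\}$, which is an initial segment of $L$, and let $\tau=\Pr[X\text{ meets }L\setminus L']$. Each $j\in L\setminus L'$ belongs to $J_s$ with probability at least $1-\exp(-\xi/2)\ge\xi/4$. Averaging Lemma~\ref{lem:light} over $J=J_s$ thus gives $\tau\lesssim\theta_s/\xi$. We claim that
\begin{equation}
\label{eq:tie-bound}
P(\mathcal V\mid S)\le\xi+O(\theta_s/\xi).
\end{equation}
This is trivial if $\tau\ge\lambda/2$. Otherwise $X$ meets $L'$ with probability at least $\lambda/2$, so $j^*\in L\setminus L'$ has conditional probability at most $s\tau(1-\lambda/2)^{s-1}\lesssim\tau$.

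For $j\in L'$, let $q_j\le\xi/s$ be the probability that $j$ is the first element of $X\cap L$. Let $z_j$ be the probability that $X\cap L$ has no element before $j$. The intervals $(z_j-q_j,z_j]$ are disjoint in $[0,1]$. Comparison with $\int_0^1z^{s-2}\,dz$ gives $\sum_{L'}q_jz_j^{s-2}\le1/(s-1)+\xi/s\le2/(s-1)$. So the conditional probability that $\mathcal V$ occurs with $j^*\in L'$ is at most
\[
\binom s2\sum_{j\in L'}q_j^2z_j^{s-2}\le\xi.
\]
This proves \eqref{eq:tie-bound}.

The event $\mathcal V$ requires $|S|\ge2$, so Lemma~\ref{lem:factor} gives $P(\mathcal V)\le\xi\alpha+O(e/\xi)$. Insert this in \eqref{eq:tie}, and take $\xi$ to be a sufficiently small constant.
\end{proof}

\subsection{Nearly Special Propositions}

When $g$ is close to a special function $g^*$, we would like to substitute $g^*$ for $g$ in every row. The danger is that the errors of many rows accumulate. The next proposition bounds the accumulated error directly.

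\begin{prop}
\label{prop:replace}
If $g^*$ is special and $\delta=\delta(g,g^*)$ is small, then
\[
\sum_{|S|\ge2}a_S^2\min(1,|S|\delta)\lesssim e.
\]
In particular, $\delta\alpha\lesssim e$.
\end{prop}
\begin{proof}
Assume $\delta>0$, and let $H$ now denote the support of $g^*$. After negating $g$ if necessary, Lemma~\ref{lem:distance}(a) shows that $\rho=\Pr[g\ne g^*]$ satisfies $\delta\Var g/4\le\rho\le\delta\Var g^*/2$. We set up notation for two cases, counting $|H|=1$ as a parity.
\begin{itemize}
\item If $g^*$ is a parity, fix $j_0\in H$. Put $L_0=\{j_0\}$ and $L=[m]\setminus\{j_0\}$. Call a subset of $[m]$ \emph{active} if it contains $j_0$.
\item If $g^*$ is a conjunction, put $L_0=\emptyset$ and $L=[m]\setminus H$. Call every nonempty subset of $[m]$ \emph{active}.
\end{itemize}
The \emph{residue} of a set $Z$ is $(Z\sd H)\cap L$. A set is \emph{marked} if it is active and its residue is nonempty. In both cases $X$ is active with probability at least $1-\delta$, and marked with some probability $\beta\le\delta$.

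We claim that $g$ has weight at least $\rho$ on marked sets, but only $O(\rho\sqrt\delta)$ on marked sets whose residue has size at most $8$. For a parity, write $g=\chi_H(1-2r)$, where $r$ is an indicator of mean $\rho$. Let $r'$ be the average of $r$ over $x_{j_0}$. The marked weight is $4\Var r'\ge4(\rho/2-\rho^2)\ge\rho$, and \eqref{eq:hyper} applied to $r$ gives the second bound. For a conjunction, let $\rho_y=\Pr[g\ne g^*\mid x_H=y]$, so that $\rho_y\le2^{|H|}\rho\le2\delta$. The marked weight is $\E_y[4\rho_y(1-\rho_y)]\ge\rho$. Applying \eqref{eq:hyper} for each $y$ bounds the part with small residue by $4\cdot3^8\,\E_y\rho_y^{3/2}\lesssim\rho\sqrt\delta$.

It follows that $\beta\ge\delta/4$. It also follows that a marked $X$ has a residue of size at most $8$ with conditional probability $O(\sqrt\delta)\le1/200$. A set of size at least $9$ falls on one side of a random bipartition with probability at most $2^{-8}$. So there is a partition $L=L_1\sqcup L_2$ such that a marked $X$ is \emph{split}, meaning that its residue meets both parts, with conditional probability at least $0.99$.

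Let $i_k$ be the first active row of $U$ whose residue meets $L_k$, or $\infty$ if there is none. It is determined by the columns in $L_0\cup L_k$, so Lemma~\ref{lem:predict} supplies a row $\pi$. Put
\[
\Sigma=P(|S|\ge2,\text{ some row is marked})=\sum_{|S|\ge2}a_S^2\big(1-(1-\beta)^{|S|}\big)\ge\alpha\beta(2-\beta).
\]
If the first marked row is split, then both $i_1$ and $i_2$ equal that row. Hence
\[
P(i_1,i_2<\infty,\ i_1\ne i_2)\le0.01\Sigma.
\]
Permuting the active rows preserves $P$, $S$, $T$, and the columns in $L_0$, so it preserves $\pi$. Given $S$ and the set of active rows, row $\pi$ is therefore marked with probability at most the expected fraction of active rows that are marked. Thus
\[
P(|S|\ge2,\text{ row }\pi\text{ is marked})\le\frac{\alpha\beta}{1-\delta}\le0.6\Sigma.
\]
Consequently $P(i_1,i_2<\infty,\ i_1\ne\pi)\ge0.99\Sigma-0.6\Sigma$. Lemma~\ref{lem:predict} now reads $0.39\Sigma\le0.04\Sigma+6e$, so $\Sigma\lesssim e$. Finally, $1-(1-\beta)^s\ge\frac18\min(1,s\delta)$.
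\end{proof}

\subsection{Special Propositions}

For special $g$ and nonempty $I\subset[n]$, define the \emph{oligarchy} $R_I$ as follows. It is $\prod_{i\in I}g(M_i)$ if $g$ is a parity, and $\bigwedge_{i\in I}g(M_i)$ if $g$ is a conjunction. The parity case below is a form of the Fourier analysis of the linearity test \cite{BCHKS}. The last step of the conjunction case uses the one-sided noise operator that is central to \cite{FLMM}.

\begin{prop}
\label{prop:special}
Suppose $g$ is special, with support $H$ of size at least $2$. Then $\|F-a-bR_I\|^2\lesssim e$ for some nonempty $I\subset[n]$ and some real $a,b$.
\end{prop}
\begin{proof}
We may assume that $v>0$ and that $\eta=e/v$ is small, since otherwise $b=0$ works.

Suppose $g$ is a parity. Then $P$ is supported on the sets $S\times H$. Take distinct $j_1,j_2\in H$, and let $I$ be the most likely value of $Y_{j_1}$. By independence of the columns,
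\[
Q(T=H,\ U^{j_1}\ne I)\le Q(T=H,\ U^{j_1}\ne U^{j_2})\le2e.
\]
Hence $P(S\ne I)\le6e$, as required.

Now suppose $g$ is a conjunction. After negating some columns, we may assume that all its signs are $1$. Fix $j_0\in H$, and write $x=M^{j_0}$ and $f=f_{j_0}$. For a set $K$ of judges, let $N_K=\{x:x_i=-1\text{ for some }i\in K\}$.

\emph{Step 1: $f$ is nearly constant on a random $N_K$.} Write $G=W_0+W_1\bar f(x)$, where $W_0,W_1$ depend on the other columns. Put $q=\|W_1\|^2=Q(j_0\in T)$. Since $P(j_0\in T)\ge v/2$, we have $v\lesssim q\lesssim v$. Let $U'$ be the part of $U$ outside column $j_0$, and let $S'=S(U')$. When we treat $S'$ as random, we use $Q$ conditioned on $j_0\in T$. Then $U'$ has probability $\hat W_1(U')^2/q$.

If $x_i=-1$, then $F$ does not depend on the rest of row $i$. So when we expand $F$ in the variables outside column $j_0$, the coefficient of $U'$ vanishes for $x\in N_{S'}$. Parseval's identity gives
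\[
\sum_{U'}\E_x\Big[\big(\hat W_0(U')+\hat W_1(U')\bar f(x)\big)^2\,1_{N_{S'}}(x)\Big]\le e.
\]
Let $\zeta(K)=\min_{a=\pm1}\Pr[f\ne a,\ x\in N_K]$. The term indexed by $U'$ is at least $2\hat W_1(U')^2\zeta(S')/\Var f$, so $\E\,\zeta(S')\lesssim\eta\Var f$.

Any two nonempty sets $N_K$ share measure at least $1/4$. So a single sign $a$ attains $\zeta(K)$ for all $K$ with $\zeta(K)<1/8$. Let $A=\{f\ne a\}$. Since $\Pr[A]\ge\Var f/4$, every $K$ satisfies $\Pr[N_K\mid A]\le8\zeta(K)/\Var f$; when $\zeta(K)\ge1/8$ this is trivial. Therefore
\begin{equation}
\label{eq:veto}
\E_{S'}\Pr[N_{S'}\mid A]\lesssim\eta.
\end{equation}

\emph{Step 2: finding the oligarchs.} Let $I=\{i:\Pr[x_i=-1\mid A]\le1/10\}$. By \eqref{eq:veto}, $Q(j_0\in T,\ S'\not\subset I)\lesssim e$. Under $P$, each occupied row contains both $j_0$ and another column with probability at least $1/3$. Hence
\begin{equation}
\label{eq:oligarchs}
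P(S\not\subset I)\lesssim e.
\end{equation}
In particular $I\ne\emptyset$.

For $i\in I$ we have $\Pr[f(x)\ne f(x^{\oplus i})]\ge1.6\Pr[A]\ge0.4\Var f$. This gives $Q(i\in S)\ge0.4q$. As $\eta$ is small, we get successively $P(i\in S)\gtrsim v$, then $P(j_0\in T,\ i\in S')\gtrsim v$, and then $\Pr[i\in S']\gtrsim1$. So each point of $N_I$ lies in $N_{S'}$ with probability $\gtrsim1$, and \eqref{eq:veto} gives $\Pr[N_I\mid A]\lesssim\eta$. It follows that $\Pr[A]\le3/4$.

Rewrite $G$ as $V_0+V_11_A(x)$, where $V_0,V_1$ depend on the other columns. Then $q=\|V_1\|^2\Pr[A](1-\Pr[A])$, so
\begin{equation}
\label{eq:flat}
\E\big[(G-V_0)^2\,1_{N_I}(x)\big]\le4q\Pr[N_I\mid A]\lesssim e.
\end{equation}

\emph{Step 3: finding the verdict.} From now on we index vectors by $I$, and write $\one$ for the all-true vector. Let $y_i=\bigwedge_{j\in H\setminus\{j_0\}}M_{ij}$. The conditional expectation of $F$ given the rows in $I$ has the form $\Phi(x\wedge y)$. By \eqref{eq:oligarchs}, its squared distance from $F$ is $O(e)$. Put $V(y)=\E[V_0\mid y]$. Since $x$ is independent of the other columns, \eqref{eq:flat} and Jensen's inequality give
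\[
\E\big[(\Phi(x\wedge y)-V(y))^2\,1_{x\ne\one}\big]\lesssim e.
\]
Let $\Psi$ agree with $\Phi$, except that $\Psi(\one)=V(\one)$. Then $\E(\Psi(x\wedge y)-V(y))^2\lesssim e$. Indeed, the term $x=y=\one$ vanishes. A term with $x=\one\ne y$ equals the term with the same $y$ in which $x$ is false only at the first false coordinate of $y$.

The pairs $(y_i,x_i\wedge y_i)$ are independent. The two entries of a pair have squared correlation $(1-t)/(2-t)\le1/2$, where $t=\Pr[y_i=1]$. Expanding $\Psi$ in products of the standardized variables $x_i\wedge y_i$ gives $\Var\E[\Psi\mid y]\le\frac12\Var\Psi$. Hence $\Var\Psi\le2\,\E\Var(\Psi\mid y)\lesssim e$. As $\Phi-\Psi$ is a multiple of the indicator of $R_I=1$, we are done.
\end{proof}

\subsection{Propositions Close to a Single Premise}

From here on $F$ and $G$ are Boolean. The following case is the only source of a nonlinear rate.

\begin{prop}
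\label{prop:dictator}
If $\delta=\Delta(g)$ is small, then $\delta D\lesssim\varepsilon$. Moreover, $F$ differs with probability $O(\omega(\varepsilon))$ from a Boolean function of one row or of one column.
\end{prop}
\begin{proof}
Let $\delta=\delta(g,x_j)$. By Proposition~\ref{prop:replace}, the weight of $F$ on the sets not contained in column $j$ is
\[
\sum_Sa_S^2\big(1-(1-\delta)^{|S|}\big)\le\delta+O(\varepsilon).
\]
By rounding, $F$ is within $\delta+O(\varepsilon)$ of a Boolean function of that column. So for the second claim it suffices to show that $z=\min(D,\delta)\lesssim\omega(\varepsilon)$. We may assume $z>0$.

If $\alpha$ is not small, Proposition~\ref{prop:replace} gives $\delta\lesssim\varepsilon$, and both claims follow. Otherwise $F$ has small weight, at most $\alpha+\delta$, on the sets of size at least $2$. By FKN we may then assume $D\le1/144$.

Let $B$ attain $D$, where $B$ is a constant or $\pm g(M_i)$, and expand
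\[
F-B=\sum_Sa'_S\prod_{i'\in S}\bar g(M_{i'}).
\]
Then $\sum_S(a'_S)^2=4D$, and $a'_S=a_S$ for $|S|\ge2$. The product indexed by $S$ has weight at least $(1-\delta)^{|S|}\ge2^{-|S|}$ on the sets of size $|S|$, and different products have disjoint Fourier supports. So \eqref{eq:hyper}, applied to $(F-B)/2$, gives
\[
\sum_{|S|\le\ell}(a'_S)^2\le4\cdot6^\ell D^{3/2}.
\]
Take $\ell=\lfloor\log_6(1/(2\sqrt D))\rfloor$. Then $\ell\ge1$, $\ell\gtrsim\log(1/D)$, and $\sum_{|S|>\ell}a_S^2\ge2D$. Proposition~\ref{prop:replace} yields
\[
D\min\big(1,\delta\log(1/D)\big)\lesssim\varepsilon.
\]
This proves $\delta D\lesssim\varepsilon$. It also shows that $D\lesssim\varepsilon$ or $z^2\log(1/z)\lesssim\varepsilon$, because $t\log(1/t)$ increases on $(0,1/144]$. Either way $z\lesssim\omega(\varepsilon)$.
\end{proof}

\subsection{The Classification}

The four propositions together answer the main question.

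\begin{thm}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $m,n\ge1$, let $g,g_0,f_0,\dots,f_m$ be Boolean functions with $g$ nonconstant, and define $F$, $G$, and $\varepsilon$ by \eqref{eq:verdicts} for a uniformly random profile. Then:
\begin{enumerate}
\item[(a)] Some basic function $B$ satisfies $\Pr[F\ne B]\le C\omega(\varepsilon)$.
\item[(b)] If $\Delta(g)>0$, then $\Pr[F\ne B]\le C\varepsilon/\Delta(g)$ for some $B$ that is constant, equal to $\pm g(M_i)$, or rectangular.
\item[(c)] $d(g)\,D\le C\varepsilon$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $g^*$ be a special function with $\delta=\delta(g,g^*)=d(g)$, and let $H$ be its support. Fix an absolute constant $c_0$, small enough for Propositions~\ref{prop:replace} and~\ref{prop:dictator} and for the argument below. If $\delta\ge c_0$, Proposition~\ref{prop:generic} gives $D\le\mu\lesssim\varepsilon$, which implies all three claims. If $\delta<c_0$ and $|H|=1$, then $\Delta(g)=\delta$, and the claims follow from Proposition~\ref{prop:dictator}.

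Suppose $\delta<c_0$ and $|H|\ge2$. Two given elements of $H$ both lie in $X_{g^*}$ with probability at least $1/4$, so they both lie in $X$ with probability at least $1/5$. Corollary~\ref{cor:one-row} and Proposition~\ref{prop:replace} give $\delta D\lesssim\delta\alpha+e\lesssim e$, which is (c).

For (a) and (b), we find a function $B$ as in (b) with $\Pr[F\ne B]\lesssim e$. We may assume that $v>0$ and $e/v$ is small, since otherwise a constant works. Let $F^*$ be the orthogonal projection of $F$ onto the functions of $g^*(M_1),\dots,g^*(M_n)$. By Proposition~\ref{prop:replace},
\[
\|F-F^*\|^2=\sum_Sa_S^2\big(1-(1-\delta)^{|S|}\big)\lesssim e+\delta v.
\]
Proposition~\ref{prop:special}, applied to $F^*$ and $G$, supplies an oligarchy $R_I$ for $g^*$ with
\begin{equation}
\label{eq:rough}
\|F-a-bR_I\|^2\lesssim e+\delta v.
\end{equation}
The implied constant does not depend on $c_0$, so this error is a small multiple of $v$.

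If $|I|=1$, then $\mu$ is a small multiple of $v$, and Lemma~\ref{lem:bootstrap} gives $D\le\mu\lesssim e$. If $|I|\ge2$, the spectral sample of $R_I$ lies in a single row with probability at most
\[
\frac{|I|(2^{|H|}-1)}{2^{|I||H|}-1}\le\frac25.
\]
Since $\Var(bR_I)\ge v/2$, \eqref{eq:rough} and \eqref{eq:transfer} give $\alpha\gtrsim v$. Then $\delta v\lesssim\delta\alpha\lesssim e$, so the right side of \eqref{eq:rough} is $O(e)$. Rounding $a+bR_I$ produces a constant or $\pm R_I$.
\end{proof}

Part (a) is sharp up to the value of $C$.

\begin{prop}
\label{prop:sharp}
For every $k\ge4$ there is an instance of \eqref{eq:verdicts}, with $m=n=k+1$ and all functions equal, such that $\varepsilon\le4k\,4^{-k}$ and every basic $B$ has
\[
\Pr[F\ne B]\ge2^{-k-1}\gtrsim\omega(\varepsilon).
\]
\end{prop}
\begin{proof}
Let $r\colon\{\pm1\}^k\to\{\pm1\}$ equal $-1$ only at the all-true point. Take every function to be $x_1r(x_2,\dots,x_{k+1})$, and put
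\[
F^\circ=M_{11}\,r(M_{12},\dots,M_{1,k+1})\,r(M_{21},\dots,M_{k+1,1}).
\]
For $F\ne F^\circ$, two things must happen. First, $g(M_i)\ne M_{i1}$ for some $i\ge2$. This has probability at most $k2^{-k}$, and does not depend on the first column. Second, one of $(M_{i1})_{i\ge2}$ and $(g(M_i))_{i\ge2}$ is all true. Given the other columns, this has probability at most $2\cdot2^{-k}$. So $\Pr[F\ne F^\circ]\le2k\,4^{-k}\le2^{-k-1}$. The same holds for $G$ by symmetry, which bounds $\varepsilon$.

Given the first row, $F^\circ$ takes its less likely value with probability $2^{-k}$. So it is at distance at least $2^{-k}$ from every function of that row, and likewise for the first column. Every other basic function is at distance at least $7/16$ from $M_{11}$, hence at least $7/16-2^{1-k}\ge2^{-k}$ from $F^\circ$. Finally, $\omega$ is increasing and $\omega(4k\,4^{-k})\lesssim2^{-k}$.
\end{proof}

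\section{Comparison with Existing Literature}
\label{sec:list}

We now pass from the verdict to the individual functions. Profiles remain uniformly random, and $g,f_1,\dots,f_m$ remain nonconstant. Recall that $\delta$ does not distinguish a function from its negation.

\subsection{Arrow's Theorem}

Theorem~\ref{thm:main}(c) is a quantitative statement in the style of Arrow's Theorem. Up to an absolute constant, the probability of paradox is at least the distance of the proposition from the special ones, times the distance of the verdict from a constant or dictated one. We can also identify the rules used on the premises.

\begin{cor}
\label{cor:arrow}
Suppose $\Delta(g)>0$ and $v=\Var F>0$, and put $\eta=\varepsilon/(v\Delta(g))$. Then one of the following holds, where $|I|,|H|\ge2$:
\begin{itemize}
\item Some judge $i$ has $\Pr[j\in X_g]\,\delta(f_j,x_i)\lesssim\eta$ for all $j$.
\item $\delta(g,\chi_H)\lesssim\eta$, and $\delta(f_j,\chi_I)\lesssim\eta$ for all $j\in H$.
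\item $\delta(g,g^*)\lesssim\eta$ for a conjunction $g^*$ on $H$ with signs $(s_j)$, and $\delta(f_j,f_j^*)\lesssim\eta$ for all $j\in H$. Here $f_j^*$ is the AND of $I$ if $s_j=1$, and the OR of $I$ if $s_j=-1$.
\end{itemize}
\end{cor}
\begin{proof}
The first option is trivial unless $\eta$ is small. Take $B$ from Theorem~\ref{thm:main}(b). Then $\|B-F\|^2$ and $\|B-G\|^2$ are $O(\eta v)$, and $\Var B\ge v/2$. For each column $j$ on which $B$ depends, we can write $B=W_0+W_1\overline{f_j^*}(M^j)$. Here $f_j^*$ is the dictator, parity, AND, or OR in the statement, and $W_0,W_1$ depend on the other columns. Since $G$ depends on $M^j$ only through $f_j$,
\[
\|B-G\|^2\ge\|W_1\|^2\,\delta(f_j,f_j^*).
\]
If $B=\pm g(M_i)$, then $\|W_1\|^2=\Pr[j\in X_g]\Var B$. If $B$ is rectangular, then $\|W_1\|^2\ge\Var B/2$, and the same argument with $F$ and a row in $I$ gives the claim about $g$.
\end{proof}

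The closest earlier result is the following. Its authors also prove a version with different functions $f_j$.

\begin{thm}[{\cite[Theorem 1.1]{CFMMS}, paraphrased}]
\label{thm:cfmms}
Fix $g$ and $\tau>0$. There is $\varepsilon_0(g,\tau)>0$ with the following property. Suppose $g_0=g$, all $f_j$ equal $f$, and $\varepsilon\le\varepsilon_0$. Then either $f$ is within $\tau$ of a constant, of some $\pm x_i$, or of a function commuting exactly with $g$; or else $g$ is a NOR or a NAND, and $f$ is within $\tau$ of an OR or an AND, respectively.
\end{thm}

Alekseev and Filmus \cite{AF} prove stability for every fixed Boolean predicate and every distribution of full support, with a tower-type bound in general. These results compare with ours as follows.
\begin{itemize}
\item Our constants do not depend on $g$ or on its number of arguments. We do not use a regularity lemma.
\item Our rate for the verdict is optimal, and it is linear for every fixed $g$ with $\Delta(g)>0$.
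\item We do not cover the biased distributions and general predicates of \cite{AF}.
\item Corollary~\ref{cor:arrow} says nothing about the $f_j$ when the verdict is almost constant. Some such restriction is necessary in a dimension-free statement. If $g=g_0$ is the AND of $m$ premises and $f_0$ is always false, then any balanced $f_1,\dots,f_m$ give $\varepsilon=2^{-m}$.
\end{itemize}

\subsection{Anonymity}

A symmetric rule cannot be close to a dictatorship unless it is close to a constant.

\begin{cor}
\label{cor:anonymous}
Suppose $n\ge2$ and $f_0$ is invariant under a transitive group of permutations of the judges. Then $\varepsilon\gtrsim d(g)\Var F$, whatever $g_0,f_1,\dots,f_m$ are.
\end{cor}
\begin{proof}
All $a_{\{i\}}$ are equal, so $4D\ge\mu\ge(1-1/n)v\ge v/2$. Apply Theorem~\ref{thm:main}(c).
\end{proof}

Let $g$ be the majority of an odd number $m\ge3$ of premises. Its Fourier coefficients are at most $1/2$ in absolute value. Being balanced, it has squared correlation at most $t/(1-t)\le1/3$ with a conjunction of density $t\le1/4$. So $d(g)\ge2/3$, and we obtain the first example of the introduction.

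\subsection{Normal Pairs}

Finally, we specialize to the setting of \cite{Zhang}.

\begin{cor}
\label{cor:normal}
Let $f$ and $g$ be nonconstant, and take $g_0=g$ and $f_0=\dots=f_m=f$. Put $\eta=\omega(\varepsilon)/\Var F$. Then one of the following holds:
\begin{itemize}
\item $\Delta(f)\lesssim\eta$ or $\Delta(g)\lesssim\eta$.
\item $\delta(f,f^*)\lesssim\eta$ and $\delta(g,g^*)\lesssim\eta$, where $f^*$ and $g^*$ are both ANDs, both ORs, or both parities, on sets of at least two arguments.
\end{itemize}
\end{cor}
\begin{proof}
Note that $F$ is nonconstant. We may assume $\eta$ is small. Take $B$ from Theorem~\ref{thm:main}(a), so that $\Var B\ge\Var F/2$. Suppose $B$ depends only on row $i$. Projecting onto the functions of $f(M^1),\dots,f(M^m)$ gives
\[
\|B-G\|^2\ge\sum_{T}\hat B(\{i\}\times T)^2\big(1-(1-\delta(f,x_i))^{|T|}\big)\ge\delta(f,x_i)\Var B.
\]
So $\Delta(f)\lesssim\eta$. The case of one column is symmetric. If $B$ is rectangular, argue as in Corollary~\ref{cor:arrow}. For a conjunction, the signs $s_j$ must all agree. Otherwise $f$ would be close to both the AND and the OR of $I$, whose squared correlation is at most $1/9$.
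\end{proof}

The case $\varepsilon=0$ is Zhang's theorem.

\begin{thm}[{\cite[Theorem 4.6]{Zhang}, paraphrased; see also \cite{DH}}]
In a normal pair with $m,n>1$, the two functions are both AND, both OR, or both parities up to negation.
\end{thm}

Indeed, since all arguments matter, the first option of Corollary~\ref{cor:normal} fails. So $F=B$ is rectangular, and $f=\pm f^*$ and $g=\pm g^*$ have full supports. It remains to exclude negations in the AND case; the OR case is dual. Making one entry of the all-true profile false changes $F$. If $g$ were NAND, the arguments of $f$ would include a false one both before and after, and $F$ would not change. So $g$ is AND, and by symmetry so is $f$.

\section{Conclusion and Future Direction}
\label{sec:conclusion}

For uniformly random judgments, the classification of normal pairs is stable at a rate that does not depend on the size of the panel or of the proposition. The slowest case is not AND, OR, or XOR. It is the degenerate corner where the proposition is close to a single premise and the rule is close to a single judge.

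Three questions remain open here. First, for which other distributions of opinions does the theorem hold? Lemma~\ref{lem:heavy} and Proposition~\ref{prop:replace} use the spectra of the special functions under the uniform measure. Second, is there a dimension-free theorem for agendas with many compound propositions, or for agendas that do not contain their symbols? Third, we have not tried to optimize constants. It would be interesting to know the best constant in Corollary~\ref{cor:anonymous} when $g$ is majority, and whether majority voting on every question attains it.

\end{document}
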